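# The Lifetime of a Labeled Sample in Pattern Recognition with a Drifting Mixture

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two Gaussian classes in $\mathbb R^m$ have means $\pm\mu$ and mixing parameter $\eta$. Both parameters are unknown and drift randomly in time. Unlabeled samples arrive at rate $u$ and labeled samples at rate $l\le 1$. We ask how long the unlabeled samples can preserve the association between the two densities and their labels. The answer is a time of order $T(u)=\log u$ if $m=1$, and $T(u)=u^{(m-1)/6}$ if $m\ge2$. More precisely, we show that the risk of the optimal classifier exceeds the Bayes risk by a quantity of exact order $u^{-1/2}+1/(1+lT(u))$. For $m=1$ we also find the exact limit of the risk, which depends on the two rates only through $l\log u$. Thus under drift the exponential advantage of labeled samples survives for real-valued observations and becomes a power law in every higher dimension.**

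***Index Terms*— Labeled and unlabeled samples, concept drift, gradual domain adaptation, Gaussian mixtures, label switching, nonlinear filtering.**

## I. Introduction

We study how often labeled samples must be renewed when the distribution of the data changes with time. There are two classes, with densities $f_1,f_2$ and prior probabilities $\eta$ and $\bar\eta=1-\eta$. The quantity of interest is $R(l,u)$, the least probability of error attainable with amounts $l$ and $u$ of labeled and unlabeled data.

Castelli and Cover analyzed this quantity for a fixed mixture. Writing $R^*$ for the Bayes risk, they showed in [2] that an identifiable mixture has
$$R(0,u)=1/2,\qquad R(1,\infty)=2R^*(1-R^*).$$
In [3] the two densities are given, while $\eta$ and the association of densities with labels are unknown. If $l^{3+\epsilon}/u\to0$, then
$$R(l,u)-R^*=O(u^{-1})+\exp\{-Dl+o(l)\},\qquad D=-\log\Big\{2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\Big\}. \tag{1}$$
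The labeled samples are needed to learn a single bit, the association, and once learned it is valid forever.

Suppose now that the mixture drifts. The unlabeled samples can follow the two components and carry the bit along, so a label may remain useful long after the distribution that produced it has disappeared. For how long?

We answer this question for Gaussian classes in $\mathbb R^m$ whose means and log-odds follow an Ornstein–Uhlenbeck process. Here $l$ and $u$ are numbers of samples per unit time. Define
$$T(u)=\begin{cases}\log u,& m=1,\\ u^{(m-1)/6},& m\ge2.\end{cases} \tag{2}$$
Our first result is the counterpart of (1). Uniformly in $l\le1$,
$$R(l,u)-R^*\asymp\frac1{\sqrt u}+\frac1{1+lT(u)},$$
and $R(l,u)\to1/2$ when $lT(u)\to0$. Thus $T(u)$ is the lifetime of a label. Our second result is that, for $m=1$ and $l\log u\to\lambda$,
$$R(l,u)\to\sum_{k\ge0}(1-q)q^kR_k,\qquad q=e^{-3/\lambda},$$
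where $R_0=1/2$, $R_1=2R^*(1-R^*)$, and in general $R_k$ is the risk with $k$ labeled samples when only the association is unknown.

The problem arises whenever a classifier is kept in service on unlabeled data, and practical schemes such as [5] follow moving clusters for this purpose. The closest theory is that of gradual domain adaptation. Kumar, Ma, and Liang [7] and Wang, Li, and Zhao [11] give upper bounds on the error of self-training along a sequence of distributions. The Gaussian analysis in [7] assumes infinitely many unlabeled samples and classes that stay apart, expressly to rule out a swap of the classes. We allow the classes to meet, and determine what this costs the best possible classifier. For a fixed Gaussian mixture, minimax rates with both kinds of samples are in [10].

The idea that collisions make tracking depend on the dimension appears in the work of Kunisky and Niles-Weed [8]. They match noiseless snapshots of many Brownian particles, and conjecture that faster sampling helps their algorithm logarithmically in the plane and polynomially in higher dimensions. Our observations and exponents are different, and we do not address that conjecture. The lifetime can also be viewed as the memory length of a nonlinear filter, for which general bounds are given in [1].

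## II. Framework and Preliminaries

Let the labels take the values $\pm1$. The parameter is $w=(\beta,\mu)\in\mathbb R\times\mathbb R^m$, and we put $n=m+1$ and $b=\tanh\beta$. The label equals $+1$ with probability $\eta=(1+b)/2$. Given the label $\theta$, the observation is $N(\theta\mu,I)$. With $\varphi$ the standard normal density, a labeled sample has density
$$f(x,\theta|w)=\frac{1+\theta b}{2}\,\varphi(x-\theta\mu)=\varphi(x)e^{-|\mu|^2/2}\,\frac{e^{\theta(\beta+\mu\cdot x)}}{2\cosh\beta}. \tag{3}$$
An unlabeled sample has the marginal density $p_w$. Replacing $w$ by $-w$ exchanges the labels, so $p_{-w}=p_w$.

The Bayes rule is the sign of $\beta+\mu\cdot x$, or equivalently of $G_w(x)=b+\tanh(\mu\cdot x)$. The additional risk of any other rule is the integral of
$$|f(x,1|w)-f(x,-1|w)|=|G_w(x)|\,p_{(0,\mu)}(x) \tag{4}$$
over the set where the two rules differ. Let $\alpha(w)$ be the integral of (4) over $\mathbb R^m$. The Bayes risk at $w$ is $(1-\alpha(w))/2$.

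We index time by *age*, so that $W(t)=(\beta(t),\mu(t))$ is the parameter $t$ time units ago. We assume that $W$ is the stationary Ornstein–Uhlenbeck process with standard normal marginals:
$$W(t+s)=e^{-s/2}\,[W(t)+B(e^s-1)],\qquad s\ge0, \tag{5}$$
where $B$ is a standard Brownian motion independent of the path up to $t$. This process is reversible, so it is the same process in calendar time. For $\tau\le1$, (5) gives
$$\sup_{s\le\tau}|W(t+s)-W(t)|\le \tfrac\tau2|W(t)|+\sup_{s\le2\tau}|B(s)|. \tag{6}$$

The training set $Q$ has an unlabeled sample at each age $j/u$ and a labeled sample $(X_i,\theta_i)$ at each age $i/l$, for $i,j\ge1$. The new sample $(X_0,\theta_0)$ has age $0$. Given the path, the samples are independent, and each is drawn with the parameter of its age. Let $R(l,u)$ be the least probability of error of a rule $\hat\theta_0(X_0,Q)$, and put
$$R^*=\tfrac12-\tfrac12E\alpha(W(0)),\qquad \Delta R(l,u)=R(l,u)-R^*.$$

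The role of the association variable of [3] is played by $Z(t)=\operatorname{sgn}\beta(t)$, the label of the more frequent class. The vector $V(t)=Z(t)W(t)$ describes the mixture without its labels. We also use $\omega=(b,\mu)$, which is the mean of $(\theta,\theta X)$. The map $w\mapsto\omega$ is odd and $1$-Lipschitz, and $\omega(t)$ has a bounded density.

The analysis takes place on the grid
$$t_j=jr^2,\qquad r=\lceil u^{1/3}\rceil^{-1/2}\sim u^{-1/6}.$$
The interval $(t_j,t_{j+1}]$ is *window* $j$. The number of unlabeled samples in it is of order $r^{-4}$. We call the window a *collision* if $|W(t_j)|\le r$ and $|W(t_{j+1})|\le r$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix. The letters $c,C$ denote positive constants that depend only on $m$ and may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$.

## III. The Order of the Additional Risk

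*Theorem 1:* For every $m\ge1$ there is $u_0$ such that, for all $u\ge u_0$ and $0<l\le1$,
$$\Delta R(l,u)\asymp\frac1{\sqrt u}+\frac1{1+lT(u)}, \tag{7}$$
with $T(u)$ given by (2). Moreover, $R(l,u)\to1/2$ whenever $lT(u)\to0$.

The first term in (7) is the cost of locating a moving decision boundary. The second is the chance that the association has been lost since the last labeled sample.

The exponent $1/6$ arises as follows. A visit of $W$ to the ball of radius $r$ lasts about $r^2$ and yields $ur^2$ unlabeled samples. Each carries information of order $r^4$, the degeneracy behind the $N^{-1/4}$ rate for estimating a mixture from $N$ samples [4]. The path is therefore invisible during the visit when $ur^6$ is of order one. Such visits are separated by times of order $r^{2-n}$, or $\log(1/r)$ if $n=2$.

The relevant dimension is $n=m+1$ rather than $m$. When $\mu$ passes through zero the two densities coincide, but one can still remember which class was the more frequent. The association is lost only when $\eta$ is near $1/2$ at the same moment.

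*Proof:* The lower bounds rest on Lemmas 1–3. The upper bound uses a three-stage classifier, analyzed with Lemmas 4–6. The lemmas are proved in the Appendix.

Fix $k\ge0$, and let $H_k$ be the number of collisions contained in $[k/l,(k+1)/l]$. Let $\mathcal V_k$ be the $\sigma$-field generated by the path $(Z(0)W(t))_{t\le k/l}$ and by the values of $V$ at the endpoints and grid points of $[k/l,(k+1)/l]$. Let $\mathcal H_k$ be generated by $\mathcal V_k$, all unlabeled samples, and the labeled samples with index $i>k$. Put $\Gamma_k=E[Z(0)|\mathcal H_k]$.

*Lemma 1:* There is $\gamma<1$, depending only on $m$, such that $E[\,|\Gamma_k|\mid\mathcal V_k]\le\gamma^{H_k}$.

*Lemma 2:* Let $\mathcal K=\{|\beta|\le1,\ 1\le|\mu|\le2\}$. For $w\in\mathcal K$ and $t\ge1$,
$$\Pr\{[0,t]\text{ contains a collision}\mid W(0)=w\}\ge\frac{ct}{t+T(u)}.$$
Moreover, $H_0\to\infty$ in probability when $lT(u)\to0$.

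*Lemma 3:* We have $\Delta R(l,u)\ge cu^{-1/2}$, even if the labels of all the unlabeled samples are revealed.

Given $\mathcal H_0$ and $Z(0)$, the pair $(X_0,Z(0)\theta_0)$ has density $f(\cdot|V(0))$. Hence
$$E[\theta_0|\mathcal H_0,X_0]=\Gamma_0\,E[Z(0)\theta_0|V(0),X_0].$$
Since $Q$ is $\mathcal H_0$-measurable, Lemma 1 gives
$$1-2R(l,u)\le E[|\Gamma_0|\,\alpha(W(0))]\le E[\gamma^{H_0}\alpha(W(0))].$$
By Lemma 2, this tends to zero when $lT(u)\to0$. Because $\alpha\ge c$ on $\mathcal K$, it also follows that
$$\Delta R(l,u)\ge\tfrac12E[(1-\gamma^{H_0})\,\alpha(W(0))]\ge\frac c{1+lT(u)}.$$
Together with Lemma 3, this proves the lower bound in (7).

We now construct a classifier. For a set of unlabeled samples, let $\bar X$ be their average and $M$ the average of $XX^{\mathsf T}-I$. These estimate $b\mu$ and $\mu\mu^{\mathsf T}$. The *moment estimate* $\hat\omega=(\hat b,\hat\mu)$ is defined by
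$$\hat\mu\in\arg\min_v|M-vv^{\mathsf T}|,\qquad \hat b=\bar X\cdot\hat\mu/|\hat\mu|^2, \tag{8}$$
with $\hat b=0$ if $\hat\mu=0$. Its overall sign is free. Let $\hat\omega_j$ be the estimate from window $j$, and put $\hat\rho_j=|\hat\omega_j|/r$. Fix a threshold $h\ge1$ and let $k_0=\lceil\log^2u\rceil$.

*Stage 1:* Follow the mixture into the past. Start at index $0$, with either sign for $\hat\omega_0$. At the current index $j$, stop if
$$\hat\rho_j<h\,(1+\lfloor lt_j\rfloor)\quad\text{or}\quad lt_j\ge k_0. \tag{9}$$
Otherwise move to the index $j'\in(j,\,j+\lceil\hat\rho_j\rceil]$ with the largest $|\hat\mu_{j'}|$, and choose its sign so that $\hat\omega_{j'}\cdot\hat\omega_j\ge0$. On stopping at $j$, set $K=\min\{k_0,\lfloor lt_j\rfloor\}$.

*Stage 2:* Let the $K$ most recent labeled samples vote. For $1\le i\le K$, let $e_i=\hat\omega_j/|\hat\omega_j|$, where $j$ is the last visited index with $t_j<i/l$. Set
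$$\hat\zeta=\operatorname{sgn}\sum_{i=1}^Ke_i\cdot(\theta_i,\theta_iX_i),$$
with ties broken arbitrarily.

*Stage 3:* Compute the moment estimate $(\tilde b,\tilde\mu)$ from the ages $(0,u^{-1/2}]$, with the sign that makes $\hat\zeta\hat\mu_0\cdot\tilde\mu\ge0$. Classify $X_0$ by the sign of $\tilde b+\tanh(\tilde\mu\cdot X_0)$.

The choice of $j'$ steps over windows in which the densities nearly coincide. The growing threshold in (9) makes the procedure more willing to stop once it has collected many labels.

*Lemma 4:* There are an event $F$ and a sign $\zeta$, both determined by the path and the unlabeled samples, such that
$$\Pr\{F\}\le Cr^m+\frac{Cr^{m-1}}{lh^2} \tag{10}$$
and the following statements hold outside $F$.

1. $|\zeta\hat\mu_0-\mu(0)|\le|\mu(0)|/10$.
2. $\zeta e_i\cdot\omega(i/l)\ge|\omega(i/l)|/2$ for $1\le i\le K$.
3. If $K=k<k_0$, then the event $E_k$ occurs, where $E_k$ means that $|\omega(t_j)|\le2rh(k+1)$ for some $t_j\in[k/l,(k+1)/l)$.
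4. If $K\ge1$, then $|W(t)|>r$ for all $t\le K/l$.

The next lemma is a classical fact about planar diffusions; compare Spitzer [9].

*Lemma 5:* Let $m=1$ and $\sigma(\varrho)=\inf\{t\ge0:|W(t)|\le\varrho\}$. For $\varrho<1$, we have $\Pr\{\sigma(\varrho)\le1\}\le C/\log(1/\varrho)$. As $\varrho\to0$, the ratio $\sigma(\varrho)/(2\log(1/\varrho))$ converges in law to an exponential variable with mean one.

*Lemma 6:* Let $\tilde\omega=(\tilde b,\tilde\mu)$ be the moment estimate from the ages $(t,t+u^{-1/2}]$, with the sign that makes $\tilde\mu\cdot\mu(t)\ge0$. Then $\tilde\omega-\omega(t)\to0$ in probability as $u\to\infty$, uniformly in the choice of $t$. For $t=0$, both $\Pr\{|\tilde\mu-\mu(0)|>|\mu(0)|/4\}$ and the additional risk of the rule $\operatorname{sgn}[\tilde b+\tanh(\tilde\mu\cdot x)]$ are at most $C(u^{-1/2}+u^{-m/8})$.

Take $h=1$ if $m\ge2$ and $h=u^{1/24}$ if $m=1$. In both cases, for $k<k_0$,
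$$\Pr\{F\}\le\frac C{lT(u)},\qquad \Pr\{E_k\}\le\frac{C(k+1)^n}{lT(u)}. \tag{11}$$
The first bound is (10). For $m\ge2$, the second is a union bound over at most $2/(lr^2)$ grid points, each contributing $C(r(k+1))^n$. For $m=1$ and large $u$, the event $E_k$ forces $|W|\le4rhk_0\le u^{-1/12}$ somewhere in an interval of length $1/l$. The bound then follows from Lemma 5 and stationarity.

Condition on the path and the unlabeled samples, outside $F$. The vector $\theta_iX_i$ is $N(\mu(i/l),I)$ and is independent of $\theta_i$. The votes in Stage 2 are thus independent and sub-Gaussian with variance factor one. By statement 2 of Lemma 4, the conditional probability that $\hat\zeta\ne\zeta$ is at most $\Pi_K$, where $\Pi_0=1$ and
$$\Pi_k=\exp\Big\{-\frac1{8k}\Big(\sum_{i=1}^k|\omega(i/l)|\Big)^2\Big\}.$$

Given the path at ages at least $(i+1)/l$, the first coordinate of $\mu(i/l)$ is normal with variance at least $1-e^{-1}$. Its modulus exceeds $1/2$ with probability at least $1/2$. So, given the path at ages at least $k/l$, the number of indices $1\le i<k$ with $|\omega(i/l)|\ge1/2$ dominates a binomial $(k-1,1/2)$ variable. The conditional expectation of $\Pi_k$ is therefore at most $Ce^{-ck}$. The event $E_k$ depends only on that part of the path. Hence statement 3 and (11) give
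$$\Pr\{\hat\zeta\ne\zeta,\ F^c\}\le\sum_{k<k_0}Ce^{-ck}\Pr\{E_k\}+Ce^{-ck_0}\le\frac C{lT(u)}. \tag{12}$$

Suppose that $F$ does not occur, that $\hat\zeta=\zeta$, and that the estimate of Lemma 6 satisfies $|\tilde\mu-\mu(0)|\le|\mu(0)|/4$. By statement 1, Stage 3 then selects the same sign as Lemma 6. Therefore
$$\Delta R(l,u)\le\frac{C}{lT(u)}+C(u^{-1/2}+u^{-m/8}).$$
The term $u^{-m/8}$ is at most $u^{-1/2}$ for $m\ge4$, and at most $C/T(u)$ for $m\le4$. Since $l\le1$ and $\Delta R\le1/2$, the upper bound in (7) follows. □

### A. An Example

Suppose that the rate of labeling is divided by a large factor $A$. To restore the second term of (7), the rate $u$ must be multiplied by a factor of order $A^{6/(m-1)}$. This is $A^6$ for $m=2$, $A^2$ for $m=4$, and $A$ for $m=7$. Beyond seven dimensions, a large proportional increase in $u$ protects the association better than the same increase in $l$.

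Now let $m\ge4$ and $l=u^{-(m-4)/6}$. Then (7) gives $\Delta R\asymp u^{-1/2}$. By Lemma 3, labeling the entire stream would improve this by at most a constant factor. For $m=10$, it suffices to label about one sample in every $u^2$.

## IV. The Limiting Risk for Real-Valued Observations

Let $m=1$. In this case a collision is followed by many more, and together they erase the association completely. This makes an exact limit possible.

Put $U_i=\beta(i/l)+\mu(i/l)X_i$ for $i\ge0$. If the path were known up to one overall sign, then by (3) the best rule based on the $k$ most recent labeled samples would be
$$\psi_k=\operatorname{sgn}\Big(U_0\sum_{i=1}^k\theta_iU_i\Big), \tag{13}$$
with $\psi_0$ a fair coin toss. Define $R_k$ as the probability of error of (13) when the $k+1$ parameter values are replaced by independent standard normal vectors. In particular, $R_0=1/2$ and $R_1=2R^*(1-R^*)$.

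*Theorem 2:* Let $m=1$. If $u\to\infty$ and $l\log u\to\lambda\in(0,\infty)$, then
$$R(l,u)\to\sum_{k=0}^\infty(1-q)q^kR_k,\qquad q=e^{-3/\lambda}. \tag{14}$$

Thus the optimal classifier behaves as if it had a geometric number of labeled samples, namely those received since the last collision. All older labels are worthless.

For the lower bound we apply Lemma 1 to the interval containing the last collision. For the upper bound we show that Stage 1 stops in that same interval.

*Proof:* Let $K^*=\lfloor l\sigma(r)\rfloor$. Since $2\log(1/r)\sim\frac13\log u$, Lemma 5 gives $\Pr\{K^*\ge k\}\to q^k$. We need two further facts, proved in Appendix A7.

*Lemma 7:* For fixed $k\ge0$ and $N\ge1$,
$$\Pr\{\psi_k\ne\theta_0,\ K^*=k\}\to(1-q)q^kR_k,\qquad \Pr\{K^*=k,\ H_k<N\}\to0.$$

Let $A_k=\{\sigma(r)>k/l,\ H_k\ge N\}$. This event belongs to $\mathcal V_k$, is contained in $\{K^*=k\}$, and differs from it by an event of vanishing probability.

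Condition on $\mathcal H_k$. The parameters of the samples $(X_i,\theta_i)$, $0\le i\le k$, are then known up to the common sign $Z(0)$, which has mean $\Gamma_k$. If this sign were fair, $\psi_k$ would be optimal. The error probability of $\psi_k$ is the same for both signs, and that of any rule changes by at most $|\Gamma_k|/2$ when the sign is made fair. By Lemma 1, every classifier therefore satisfies
$$\Pr\{\hat\theta_0\ne\theta_0,\ A_k\}\ge\Pr\{\psi_k\ne\theta_0,\ A_k\}-\gamma^N.$$
Sum over $k\le k_1$, and let $u$, $N$, and $k_1$ tend to infinity in that order. Lemma 7 shows that $\liminf R(l,u)$ is at least the sum in (14).

For the upper bound, fix $a\in(0,1/12)$ and run Stage 1 with $h=u^a$. By (10), $\Pr\{F\}\to0$. For large $u$ we have $4rhk_0\le u^{2a-1/6}$. Statements 3 and 4 of Lemma 4 then give, outside $F$,
$$\min\{k_0,\lfloor l\sigma(u^{2a-1/6})\rfloor\}\le K\le K^*.$$
By Lemma 5, the left side has a geometric limit law with ratio $q_a=\exp\{-3/(\lambda(1-12a))\}$. Since $K^*$ is tight,
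$$\limsup\Pr\{K\ne K^*\}\le\sum_{k\ge1}(q^k-q_a^k). \tag{15}$$

For $0\le i\le K$, compute the moment estimate $\tilde\omega_i$ from the ages $(i/l,\,i/l+u^{-1/2}]$. Choose the signs so that $\tilde\mu_0\hat\mu_0\ge0$ and $\tilde\omega_i\cdot e_i\ge0$ for $i\ge1$. By Lemma 6 and statements 1 and 2 of Lemma 4,
$$\max_{i\le K}|\zeta\tilde\omega_i-\omega(i/l)|\to0\quad\text{in probability}.$$
Apply (13) with $k=K$, replacing $U_i$ by $\tanh^{-1}\tilde b_i+\tilde\mu_iX_i$, or by $0$ if $|\tilde b_i|\ge1$. The sign $\zeta$ cancels in (13). For $k\ge1$, the argument of the sign function in (13) has a limit law with no atom at zero. Hence this classifier agrees with $\psi_K$ with probability tending to one.

By Lemma 7, its limiting risk exceeds the sum in (14) by at most the right side of (15). Letting $a\to0$ completes the proof. □

### A. The Example Continued

For $m=1$, dividing $l$ by $A$ is compensated exactly, in the limit, by replacing $u$ with $u^A$. In particular, halving the rate of labeled samples requires squaring the rate of unlabeled samples.

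The exponent of (1) also reappears. By (3),
$$E[e^{-\theta(\beta+\mu X)}\mid w]=\frac{e^{-\mu^2/2}}{\cosh\beta}=2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}.$$
Chernoff's bound gives $R_k-R^*\le e^{-k\bar D}$, where $e^{-\bar D}$ is the average of this quantity over $w$. Nevertheless, as $\lambda\to\infty$, the limit (14) exceeds $R^*$ by
$$\frac{3+o(1)}{\lambda}\sum_{k\ge0}(R_k-R^*).$$
The association is relearned exponentially fast after each collision, but the errors made while relearning it leave a term of order $1/\lambda$.

## V. Discussion and Conclusions

Under drift the additional risk still has two parts, one from the decision boundary and one from the association. The first changes from $u^{-1}$ to $u^{-1/2}$. The second, which in (1) depends only on the labeled samples, now depends on both kinds through the product $lT(u)$. Labeled samples establish the association, and unlabeled samples determine how long it lasts.

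There is no logarithmic factor in (7). A hidden bit that flips without warning with small probability $p$ per noisy observation can be tracked only with error of order $p\log(1/p)$ [6]. Here the unlabeled samples also indicate when the bit may have been lost, and rule (9) uses this warning.

Our results concern the Gaussian model (3) with at most one labeled sample per unit time. For $m\ge2$ we have found the order of the additional risk but not its constant, and we have made no attempt to optimize the constants in the classifier.

## Appendix

### A1. Proof of Lemma 1

We begin with two facts. First, consider $W$ on an interval of length $\tau\le1$, conditioned on its end values $w',w''$. At distance $s$ from the first end it is normal, with covariance at most $\tau I$ and mean
$$\frac{\sinh((\tau-s)/2)\,w'+\sinh(s/2)\,w''}{\sinh(\tau/2)}. \tag{16}$$
The two coefficients are nonnegative and their sum lies in $[1-\tau,1]$.

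Second, let $P_\pm$ have densities $L_\pm$ with respect to $P_0$, and write $D(\cdot\|\cdot)$ for relative entropy. We have $E_0(\log L_\pm)^-\le D(P_0\|P_\pm)+1$, so Jensen's inequality gives
$$\int\min(dP_+,dP_-)\ge\exp\{-2-D(P_0\|P_+)-D(P_0\|P_-)\}. \tag{17}$$

Now let $k/l=s_0<\dots<s_N=(k+1)/l$ be the subdivision by grid points. Put $S_j=Z(s_{j-1})Z(s_j)$, and let $Y_j$ be the unlabeled samples with ages in $(s_{j-1},s_j]$. Adjoin $Z(s_N)$ to $\mathcal H_k$. By Jensen's inequality, this can only increase $E[|\Gamma_k|\mid\mathcal V_k]$.

Generate the path and the samples from old to recent. The transition law is symmetric under $w\mapsto-w$, and $p_{-w}=p_w$. Hence, given what has been generated on reaching $s_j$, the law of $(V(s_{j-1}),S_j,Y_j)$ depends only on $V(s_j)$. Likewise, the conditional law of $(Z(s_0)W(t))_{t\le s_0}$ and of the unlabeled samples of those ages depends only on $V(s_0)$. This last path carries the same information as $(Z(0)W(t))_{t\le s_0}$, and it determines $Z(0)Z(s_0)$.

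The joint law therefore factors. Given the enlarged $\sigma$-field, the $S_j$ are independent, with means $g_j=E[S_j|V(s_{j-1}),V(s_j),Y_j]$. Given $\mathcal V_k$, the $Y_j$ are independent. Since $Z(s_0)=Z(s_N)\prod S_j$,
$$E[|\Gamma_k|\mid\mathcal V_k]\le\prod_jE[\,|g_j|\mid V(s_{j-1}),V(s_j)].$$

Every factor is at most one. Consider a collision, with end values $v,v'$ of $V$. Its factor equals $1-2\int\min(\pi_+dP_+,\pi_-dP_-)$, where $\pi_\pm$ is the conditional probability that $S_j=\pm1$, and $P_\pm$ is the law of $Y_j$ when $W$ has end values $v,\pm v'$. Since $|v|,|v'|\le r$,
$$\Big|\log\frac{\pi_+}{\pi_-}\Big|=\frac{2e^{-r^2/2}|v\cdot v'|}{1-e^{-r^2}}\le4.$$

The inequalities $y^2/2-y^4/12\le\log\cosh y\le y^2/2$ give, for standard normal $X$,
$$D(p_0\|p_w)=\frac{|\mu|^2}2+\log\cosh\beta-E\log\cosh(\beta+\mu\cdot X)\le\frac{|w|^4}4.$$
Let $P_0$ make the samples in $Y_j$ independent with density $p_0$. By (16), the conditional fourth moment of $W$ in the window is at most $Cr^4$. There are at most $Cr^{-4}$ samples, so convexity of relative entropy gives $D(P_0\|P_\pm)\le C$. By (17), the factor is at most a constant $\gamma<1$. □

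### A2. Proof of Lemma 2

Condition on $W(0)=w\in\mathcal K$, and let $H$ count the collisions in $[1/2,t]$. At these ages the density of $W$ on the unit ball lies between $c$ and $C$. Given any $W(t_j)$ of norm at most $r$, the event $|W(t_{j+1})|\le r$ has probability at least $c$. The event $|W(t_{j+i})|\le r$ has conditional probability at most $C\min(i,r^{-2})^{-n/2}$. Thus
$$EH\ge ctr^{n-2},\qquad EH^2\le Ctr^{n-2}\Big(\sum_{i\le r^{-2}}i^{-n/2}+tr^{n-2}\Big).$$
The sum is of order $r^{n-2}T(u)$. The first claim follows from $\Pr\{H\ge1\}\ge(EH)^2/EH^2$.

For the second claim, let $L=\lceil T(u)\rceil$. The grid is invariant under integer shifts, so each block $[2iL,(2i+1)L]$ contains a collision with probability at least $c$. Events of the stationary process separated by a time $s$ have correlation at most $e^{-s/2}$. The number of blocks in $[0,1/l]$ tends to infinity, and Chebyshev's inequality gives $H_0\to\infty$ in probability. □

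### A3. Proof of Lemma 3

Put $\delta=u^{-1/4}$. Reveal all training labels and the path at ages at least $\delta^2$. With probability at least $c$, the value $w=(\beta,\mu)=W(\delta^2)$ lies in $\mathcal K$. For $|v|\le\delta$, set
$$w_\pm=w+v\pm(5\delta,0).$$
The conditional density of $W(0)$ is at least $c\delta^{-n}$ at both points.

The slab $\{|x|\le2,\ |\beta+\mu\cdot x|\le\delta\}$ has volume at least $c\delta$, and on it $\pm w_\pm\cdot(1,x)\ge\delta$. So the Bayes rules for $w_+$ and $w_-$ disagree on the slab, and (4) is at least $c\delta$ there for both. The additional risks of any decision function at $w_+$ and $w_-$ therefore sum to at least $c\delta^2$.

Let $P_\pm$ be the conditional law, given $W(0)=w_\pm$, of the at most $\delta^{-2}$ training samples with ages in $(0,\delta^2]$. Let $P_0$ make them independent with density $f(\cdot|w)$. From (3),
$$D(f(\cdot|w)\|f(\cdot|w'))\le|w-w'|^2/2.$$
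Together with (16) and convexity, this gives $D(P_0\|P_\pm)\le C$. By (17), the expected additional risks at $w_+$ and $w_-$ sum to at least $c\delta^2$ for every classifier. Integrating over $v$ and $w$ proves the lemma. □

### A4. Proof of Lemma 4

*A4a) Accuracy of the moment estimate.* Consider an interval $(t,t+\tau]$ containing $\nu$ unlabeled samples. Write $\omega=(b,\mu)=\omega(t)$, and put
$$\varepsilon_1=|\bar X-b\mu|,\qquad \varepsilon_2=|M-\mu\mu^{\mathsf T}|.$$
Choose the sign in (8) so that $\hat\mu\cdot\mu\ge0$. Then
$$2\varepsilon_2\ge|\hat\mu\hat\mu^{\mathsf T}-\mu\mu^{\mathsf T}|\ge|\hat\mu-\mu|\,|\hat\mu+\mu|/\sqrt2,$$
and $|\hat\mu+\mu|\ge\max(|\mu|,|\hat\mu-\mu|)$. Also $(\hat b-b)|\hat\mu|^2=(\bar X-b\hat\mu)\cdot\hat\mu$. Hence
$$|\hat\mu-\mu|\max(|\mu|,|\hat\mu-\mu|)\le3\varepsilon_2,\qquad |\hat b-b|\,|\hat\mu|\le\varepsilon_1+|b|\,|\hat\mu-\mu|. \tag{18}$$

Let $d$ be the left side of (6). A sample of age $s$ has the form $X=\theta\mu(s)+Y$, with $Y$ standard normal and independent of $\theta$. Given the path, $X-b(s)\mu(s)$ and $XX^{\mathsf T}-I-\mu(s)\mu(s)^{\mathsf T}$ are therefore centered, with $L^\kappa$ norms at most $C_\kappa(1+|\mu|+d)$ for every $\kappa$. By the Marcinkiewicz–Zygmund inequality,
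$$\begin{aligned}\varepsilon_1&\le d(|b|+|\mu|+d)+\chi\nu^{-1/2}(1+|\mu|+d),\\ \varepsilon_2&\le d(2|\mu|+d)+\chi\nu^{-1/2}(1+|\mu|+d),\end{aligned} \tag{19}$$
where each conditional moment of $\chi$, given the path, is bounded by a constant.

For window $j$, let $\xi_j=\max\{1,\ d/r,\ \chi\nu^{-1/2}r^{-2}\}$, and write $\omega_j=(b_j,\mu_j)=\omega(t_j)$. By (6),
$$E[\xi_j^\kappa\mid W(t),\,t\le t_j]\le C_\kappa(1+r|W(t_j)|)^\kappa. \tag{20}$$
From (19) we get $\varepsilon_1\le3r\xi_j(|\omega_j|+r\xi_j)$ and $\varepsilon_2\le3r\xi_j(|\mu_j|+r\xi_j)$. With the sign chosen above, (18) then yields
$$|\hat\mu_j-\mu_j|\le18r\xi_j. \tag{21}$$
If $|\mu_j|\ge36r\xi_j$, it also yields $|\hat b_j-b_j|\le44r\xi_j|\omega_j|/|\mu_j|$. Call a vector *accurate* for $j$ if it lies within $|\omega_j|/10$ of $\omega_j$. We have shown that
$$|\mu_j|\ge620r\xi_j\quad\Longrightarrow\quad\text{one of }\pm\hat\omega_j\text{ is accurate}. \tag{22}$$

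*A4b) Good indices.* Write $\rho=\rho_j=|\omega_j|/r$. Call $j$ *good* if $\rho\ge656^8$ and the following hold:

- (a) $\xi_i\le\rho^{1/8}$ for $j<i\le j+2\rho$;
- (b) $|\omega(t)-\omega_j|\le|\omega_j|/10$ for $t_j\le t\le t_j+2\rho r^2$;
- (c) $|\mu_i|\ge r\rho^{1/4}$ for some $j<i\le j+\rho/2$.

Condition on $W(t_j)=w$, with $|w|\le r^{-1/2}$ and $\rho\ge656^8$. Then $\rho\le r^{-3/2}$. By (20) with $\kappa$ large, (a) fails with probability at most $C\rho^{-n-2}$.

For (b), apply (6) with $\tau=2\rho r^2$. The first term there is at most $\rho r/20$ for small $r$, so (b) fails with probability at most $Ce^{-c\rho}$.

For (c), inspect the first coordinate of $\mu$ once every $\lceil\sqrt\rho\,\rceil$ windows. Given the earlier inspections, it is normal with variance at least $r^2\sqrt\rho/2$. Its modulus thus exceeds $r\rho^{1/4}$ with probability at least $c$. So (c) fails with probability at most $Ce^{-c\sqrt\rho}$.

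Altogether, $j$ fails to be good with conditional probability at most $C\rho^{-n-2}$. After increasing $C$, this also holds for $\rho<656^8$. Since $\omega_j$ has a bounded density, $E[\rho_j^{-n-2};\rho_j\ge y]\le Cr^ny^{-2}$ for $y>0$. For the remaining values of $w$,
$$1\{|w|>r^{-1/2},\ \rho\ge y\}\le(r^{1/2}|w|)^{2n+4}\Big(\frac{|w|}{ry}\Big)^2=r^ny^{-2}|w|^{2n+6}.$$
Consequently,
$$\Pr\{j\text{ is not good},\ \rho_j\ge y\}\le Cr^ny^{-2}. \tag{23}$$

*A4c) The induction.* Let $F$ be the event that $|\mu_0|<620r\xi_0$, or that some $j$ with $\rho_j\ge h(1+\lfloor lt_j\rfloor)/2$ is not good. By (20), the first part has probability at most
$$CE\big[(1+|W(0)|)^{m+1}\min\{1,(r/|\mu_0|)^{m+1}\}\big]\le Cr^m.$$
By (23), the second has probability at most $\sum_{i\ge1}(2/(lr^2))\,Cr^n(hi)^{-2}$. This proves (10).

Assume that $F$ does not occur, and choose $\zeta$ so that $\zeta\hat\mu_0\cdot\mu_0\ge0$. Statement 1 follows from (21), and $\zeta\hat\omega_0$ is accurate.

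Suppose that $\zeta\hat\omega_j$ is accurate at a visited index $j$ where Stage 1 does not stop. With $\rho=\rho_j$, we have $0.9\rho\le\hat\rho_j\le1.1\rho$. By (9) and the definition of $F$, the index $j$ is good. The search range for $j'$ contains the range in (c) and is contained in the range in (a). Applying (21) to $j'$ and to the index supplied by (c),
$$|\mu_{j'}|\ge r\rho^{1/4}-36r\rho^{1/8}\ge620r\xi_{j'}.$$
By (22), one of $\pm\hat\omega_{j'}$ is accurate. By (b), that vector lies within $0.21|\omega_j|$ of $\omega_j$, so it has positive inner product with $\zeta\hat\omega_j$. The sign chosen in Stage 1 therefore makes $\zeta\hat\omega_{j'}$ accurate.

By induction, accuracy holds up to and including the stopping index, and all earlier visited indices are good. Accuracy at the stopping index gives statement 3. If $t$ lies between a visited index $j$ and its successor, (b) gives
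$$|\omega(t)|\ge0.9|\omega_j|>r,\qquad |\zeta\hat\omega_j-\omega(t)|\le\tfrac29|\omega(t)|.$$
These inequalities imply statements 4 and 2. □

### A5. Proof of Lemma 5

The process $Y=|W|^2/2$ has generator $y\,\partial_y^2+(1-y)\partial_y$, and $Y(0)$ is exponential with mean one. For $s>0$, define the decreasing function
$$\Phi_s(y)=s\int_0^\infty e^{-yx}\Big(\frac x{1+x}\Big)^s\frac{dx}x.$$
Integration by parts gives $y\Phi_s''+(1-y)\Phi_s'=s\Phi_s$. With $y_0=\varrho^2/2$, optional stopping yields
$$Ee^{-s\sigma(\varrho)}=E\min\{1,\ \Phi_s(Y(0))/\Phi_s(y_0)\}.$$
For $s=1$ we have $E\Phi_1(Y(0))=1$ and $\Phi_1(y_0)\ge e^{-1}\log(1/y_0)$. Markov's inequality gives the first claim.

Next take $s=z/\log(1/y_0)$ with $z>0$ fixed, and let $y_0\to0$. The range $x\le1$ contributes $1+o(1)$ to $\Phi_s(y)$, uniformly for bounded $y$. The range $x\ge1$ contributes $(1+o(1))\,s\int_1^\infty e^{-yx}dx/x$. Hence $\Phi_s(y)\to1$ for fixed $y$, while $\Phi_s(y_0)\to1+z$. The Laplace transform tends to $1/(1+z)$, which proves the second claim. □

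### A6. Proof of Lemma 6

Let $\delta=u^{-1/4}$, $w=W(t)$, and $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$. By (6) and (19),
$$E[\varepsilon^\kappa\mid w]\le C_\kappa\delta^\kappa(1+|w|)^{2\kappa}. \tag{24}$$
Taking $\kappa=m$ and integrating over $w$ gives $\Pr\{|\mu|^2<12\varepsilon\}\le C\delta^{m/2}$. Outside this event, (18) gives
$$|\tilde\mu-\mu|\le\frac{3\varepsilon}{|\mu|}\le\frac{|\mu|}4,\qquad |\tilde b-b|\le\frac{2\varepsilon}{|\mu|}+\frac{4\varepsilon|b|}{|\mu|^2}.$$
This proves everything except the bound on the risk.

Still assuming $|\mu|^2\ge12\varepsilon$, suppose that the estimated rule and the Bayes rule differ at $x$. Then $|G_w(x)|\le|\tilde b-b|+|\tilde\mu-\mu||x|$. Substituting $|b|\le|G_w(x)|+|\mu||x|$ and rearranging,
$$|G_w(x)|\le11\,\varepsilon\,(1+|x|)/|\mu|.$$
Put $s=\delta(1+|x|)/|\mu|$. By (4) and (24) with $\kappa=3$, the additional risk is at most
$$C\delta^{m/2}+CE\int(1+|w|)^6\,|G_w(x)|\min\Big\{1,\frac{s^3}{|G_w(x)|^3}\Big\}\,p_{(0,\mu)}(x)\,dx.$$

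Integrate first over $b$, with $\mu$ and $x$ fixed. The density of $b$ remains bounded when multiplied by $(1+|\beta|)^6$, and $G_w(x)$ is a translate of $b$. This integral is therefore at most $C(1+|\mu|)^6\min(1,s^2)$. Finally, $\min(1,s^2)\le s^\kappa$ for $\kappa=\min(2,m/2)$, and $|\mu|^{-\kappa}$ is locally integrable because $\kappa<m$. The total is at most $C\delta^{\min(2,m/2)}$, as required. □

### A7. Proof of Lemma 7

Fix $L$, and let $I$ be the set of ages at distance less than $L$ from one of $0,1/l,\dots,k/l$. By Lemma 5, the probability that $|W|\le r$ somewhere in $I$ tends to zero. So, up to an event of vanishing probability, $\{K^*=k\}$ is determined by the path outside $I$.

Given that part of the path, and for large $u$, the vectors $W(0),\dots,W(k/l)$ are independent and normal. Their coordinates are independent, with variances in $[1-2e^{-L},1]$. By stationarity, the conditional mean of each coordinate has mean square at most $2e^{-L}$. Their expected total variation distance from independent standard normal vectors thus tends to zero as $L\to\infty$, uniformly in large $u$. The conditional error probability of $\psi_k$ given the path is a bounded function of these vectors alone. Letting $u\to\infty$ and then $L\to\infty$ proves the first claim.

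For the second claim, apply the strong Markov property at $\sigma=\sigma(r)$. The process $r^{-1}W(\sigma+r^2s)$ starts in the closed unit disk, and in the variable $s$ the grid has unit spacing and an offset in $[0,1]$. Along any sequence of starting points and offsets that converge as $r\to0$, (5) shows that the grid values converge in law to a planar Gaussian random walk.

This walk is recurrent. By the conditional Borel–Cantelli lemma, it lies in the open unit disk at two consecutive steps infinitely often. The starting points and offsets range over a compact set, so the probability that $[\sigma,\sigma+1]$ contains fewer than $N$ collisions tends to zero.

Finally, $l\to0$ and $l\sigma$ has a continuous limit law. The probability that $[\sigma,\sigma+1]$ contains a multiple of $1/l$ therefore tends to zero, and the second claim follows. □
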